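# DOMAINS ON WHICH CONVEX FUNCTIONS HAVE A LEAST DUAL REPRESENTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a nonempty convex subset of a real normed space $X$, and let $f:C\to\mathbb R$ be convex and locally Lipschitz. Consider the weak\*-closed sets $\mathcal M\subset X^*$ such that
$$f(x)=\max_{x^*\in\mathcal M}\big[\langle x,x^*\rangle-f^*(x^*)\big]\qquad\text{for all }x\in C.$$
Ergin and Sarver proved that there is a least such set when $X$ is a separable Banach space and $C$ is a Baire space with dense affine hull. We show that a least set exists if and only if the tangent cones of $C$ cover $X$. It is then the weak\* closure of the set of extreme subgradients. We give a corresponding criterion with supremum in place of maximum. For closed $C$ in a Banach space, we also determine when the Lipschitz hypothesis can be dropped for all functions that admit a representation. In a separable Banach space, this is possible exactly when $C$ is not Haar null.

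## 1. Introduction

In this paper $X$ is a real normed space, $B$ and $B^*$ are the closed unit balls of $X$ and $X^*$, and $C\subset X$ is nonempty and convex. Topological terms applied to $X^*$ refer to the weak\* topology. A function $f:C\to\mathbb R$ has the conjugate $f^*(x^*)=\sup_{x\in C}[\langle x,x^*\rangle-f(x)]$. Call a closed set $\mathcal M\subset X^*$ a *sup-representation* of $f$ if
$$f(x)=\sup_{x^*\in\mathcal M}\big[\langle x,x^*\rangle-f^*(x^*)\big]\qquad\text{for all }x\in C, \tag{1.1}$$
and a *max-representation* if, in addition, the supremum is always attained. A representation is *least* if it is contained in every other representation of the same kind.

Ergin and Sarver [2, Theorem 1.2] proved that a locally Lipschitz convex function has a least max-representation if $X$ is a separable Banach space, $C$ is a Baire space, and $\operatorname{aff}(C)$ is dense. Their set is the closure of the union of those subdifferentials $\partial f(x)$ that are singletons. They also showed by examples that their theorem can fail for sup-representations and for functions that are merely continuous.

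We replace their hypotheses on $X$ and $C$ by a necessary and sufficient condition, and then find the domains on which the other two restrictions can be lifted. Singleton subdifferentials need not exist in this generality, so we work with extreme points:
$$\mathcal M_f=\overline{\bigcup_{x\in C}\operatorname{ext}\partial f(x)}.$$
For $x\in C$, define
$$T(x)=\overline{\operatorname{cone}(C-x)},\qquad R(x)=\operatorname{cone}(\overline C-x),$$
where $\operatorname{cone}A=\bigcup_{\lambda\ge0}\lambda A$. Thus $T(x)$ is the tangent cone of $C$ at $x$, and $R(x)\subset T(x)$. The relevant conditions are
$$\bigcup_{x\in C}T(x)=X, \tag{T}$$
$$\bigcup_{x\in C}R(x)=X. \tag{R}$$

The main result shows that, for a locally Lipschitz convex function, the existence of a least max-representation depends only on the domain.

**Theorem 1.1.** *Let $f:C\to\mathbb R$ be convex and locally Lipschitz.*

1. *If (T) holds, then a closed set $\mathcal M\subset X^*$ is a max-representation of $f$ if and only if $\mathcal M_f\subset\mathcal M$.*
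2. *If (T) fails, then $f$ has two disjoint max-representations, and hence no least one.*

The same alternative holds for suprema, with (R) in place of (T).

**Theorem 1.2.** *Let $f:C\to\mathbb R$ be convex and locally Lipschitz.*

1. *If (R) holds, then a closed set $\mathcal M\subset X^*$ is a sup-representation of $f$ if and only if $\mathcal M_f\subset\mathcal M$.*
2. *If (R) fails, then $f$ has two disjoint sup-representations, and hence no least one.*

Removing the Lipschitz hypothesis requires a larger domain. Say that $C$ is *thick* if there are a bounded set $D\subset C$ and a number $r>0$ such that every finite subset of $rB$ has a translate contained in $D$.

**Theorem 1.3.** *Let $X$ be a Banach space and let $C$ be closed. The following are equivalent:*

1. *$C$ is thick.*
2. *Every $f:C\to\mathbb R$ that has a max-representation has a least one.*
3. *Every lower semicontinuous convex $f:C\to\mathbb R$ has a least sup-representation.*

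*If $C$ is not thick, then (2) fails for a continuous convex function that is locally Lipschitz away from one point, and (3) fails for a continuous convex function.*

Theorems 1.1 and 1.2 are proved in Section 2, and Theorem 1.3 in Section 3. Section 4 computes $\mathcal M_f$ in two cases with no singleton subdifferentials and shows that the three conditions on $C$ are distinct. One consequence of Theorem 1.1 is that separability and completeness of $X$ play no role in the existence of a least max-representation.

**Corollary 1.4.** *Suppose that $C$ is a Baire space with dense affine hull, or that $C$ has a non-support point. Then $\mathcal M_f$ is the least max-representation of every locally Lipschitz convex $f:C\to\mathbb R$. If $f$ is Lipschitz, then $\mathcal M_f$ is compact.*

Since least sets are unique, $\mathcal M_f$ coincides with the set of Ergin and Sarver under their hypotheses. For closed domains, our conditions take familiar forms.

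**Corollary 1.5.** *Let $X$ be a Banach space and let $C$ be closed.*

1. *A locally Lipschitz convex function on $C$ has a least max-representation if and only if $\operatorname{aff}(C)$ is dense. It has a least sup-representation if and only if $\operatorname{aff}(C)=X$.*
2. *If $X$ is reflexive, the statements in Theorem 1.3 hold if and only if $C$ has nonempty interior. If $X$ is separable, they hold if and only if $C$ is not Haar null.*

Here a Borel set is *Haar null* if some Borel probability measure on $X$ vanishes on all its translates.

In the decision models that motivate [2], the set $\mathcal M$ consists of unobserved actions, and a least representation says which of them are identified by $f$. Theorems 1.1 and 1.2 locate the exact limits of this identification for locally Lipschitz $f$. Both give a least set, for instance, when $C$ consists of all Borel lotteries on $[0,1]$ with the total variation distance, translated into the space of signed measures of total mass zero.

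## 2. Proof of Theorems 1.1 and 1.2

We first fix the remaining notation.

**Definition 2.1.** For $f:C\to\mathbb R$, $x\in C$ and $\varepsilon\ge0$, let
$$\partial_\varepsilon f(x)=\{x^*\in X^*:\langle v-x,x^*\rangle\le f(v)-f(x)+\varepsilon\text{ for all }v\in C\},$$
and let $\partial f(x)=\partial_0f(x)$. The *normal cone* $N(x)$ consists of the functionals that are nonpositive on $C-x$.

A closed set is a max-representation exactly when it meets every $\partial f(x)$. It is a sup-representation exactly when it meets every $\partial_\varepsilon f(x)$ with $\varepsilon>0$. Also, $\partial f(x)+N(x)\subset\partial f(x)$, and by separation $T(x)$ is the set of vectors on which all members of $N(x)$ are nonpositive.

**Definition 2.2.** Let $\mathcal A_f$ be the set of $x^*\in X^*$ each of whose neighborhoods contains a nonempty set of the form $\partial f(x)$. Define $\mathcal S_f$ in the same way, using the sets $\partial_\varepsilon f(x)$ with $\varepsilon>0$. For a nonempty finite $Y\subset X$ and a nonempty $Z\subset X^*$, put
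$$d_Y(Z)=\sup\{\langle y,x^*-y^*\rangle:y\in Y,\ x^*,y^*\in Z\}.$$

We direct the pairs $\alpha=(Y,\delta)$, where $\delta>0$, by increasing $Y$ and decreasing $\delta$.

**Lemma 2.3.**

1. *The sets $\mathcal A_f$ and $\mathcal S_f$ are closed. Every max-representation contains $\mathcal A_f$, and every sup-representation contains $\mathcal S_f$.*
2. *Suppose $x_\alpha^*\in Z_\alpha$ and $d_Y(Z_\alpha)\le\delta$ for each $\alpha=(Y,\delta)$. Then every neighborhood of a cluster point of $(x_\alpha^*)$ contains some $Z_\alpha$.*

*Proof.* Closedness follows from the definitions. A max-representation is closed and meets every neighborhood of a point of $\mathcal A_f$, so it contains that point. The same argument applies to $\mathcal S_f$.

For (2), let $x^*$ be a cluster point and consider the neighborhood
$$W=\{y^*:|\langle y,y^*-x^*\rangle|<2\delta_0\text{ for all }y\in Y_0\}.$$
There is $\alpha\ge(Y_0,\delta_0)$ with $|\langle y,x_\alpha^*-x^*\rangle|<\delta_0$ for all $y\in Y_0$. Then $Z_\alpha\subset W$. $\square$

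**Lemma 2.4.** *Let $q,z\in C$, $0<t\le1$, and $x=(1-t)z+tq$. Then*
$$\operatorname{cone}(C-q)\subset\operatorname{cone}(C-x),\qquad R(q)\subset R(x),\qquad T(q)\subset T(x).$$
*In particular, these inclusions hold if $q$ belongs to a polytope $P\subset C$ and $x$ belongs to the relative interior of $P$.*

*Proof.* Apply the identity $t(v-q)=[(1-t)z+tv]-x$ with $v\in C$ or $v\in\overline C$. $\square$

Until the end of this section, $f$ is convex and locally Lipschitz. Given $x_0\in C$, let $U$ be the intersection of $C$ with an open ball about $x_0$, chosen so that $f|_U$ has a Lipschitz constant $K>0$. The usual extension
$$F(z)=\inf_{u\in U}\big[f(u)+K\|z-u\|\big]$$
is convex and $K$-Lipschitz on $X$, and it agrees with $f$ on $U$. Its directional derivative $F'(x;\cdot)$ is also $K$-Lipschitz. A local minimum of a convex function is global, so
$$\emptyset\ne\partial F(x)\subset\partial f(x)\cap KB^*\qquad(x\in U). \tag{2.1}$$
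If $x_\alpha\to x$ in $C$ and $x^*_\alpha\in\partial f(x_\alpha)\cap KB^*$, then $(x_\alpha^*)$ has a cluster point by Alaoglu's theorem. Passing to the limit in the subgradient inequality shows that every such point lies in $\partial f(x)\cap KB^*$.

Ergin and Sarver base their proof on a version of Mazur's theorem on generic differentiability. The following approximate statement is our substitute for it.

**Proposition 2.5.** *Let $Y\subset X$ be finite and nonempty, and let $\delta>0$. Under (T), the points $x$ with $d_Y(\partial f(x))\le\delta$ are dense in $C$. Under (R), the points $x$ with $d_Y(\partial_\varepsilon f(x))\le\delta$ for some $\varepsilon>0$ are dense in $C$.*

Earlier differentiability results on domains without interior, such as those of Verona [9], Rainwater [6], and Borwein, Fitzpatrick and Kenderov [1], work with the non-support points of $C$. These are the points where $T(x)=X$, and at them $\partial f(x)$ is compact.

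The closest precedent for our use of extreme points is due to Holá and Holý [3, Lemma 3.1 and Theorem 4.1]. They show that a minimal upper semicontinuous map with nonempty compact convex values in a Hausdorff locally convex space contains a unique minimal upper semicontinuous map with nonempty compact values. By Milman's theorem, the latter map contains all extreme points of the values of the former. Combined with the minimality of the subdifferential [5], this yields Theorem 1.1(1) for open subsets of Banach spaces. We use Milman's theorem in the same way. Under (T), however, every point of $C$ may be a support point, and every subdifferential may be unbounded.

*Proof of Proposition 2.5.* Fix $x_0,U,K,F$ as above. Since $U$ may be taken arbitrarily small, it suffices to find a suitable point in $U$.

For each $y\in Y$, choose $q_y^+,q_y^-\in C$ with $\pm y\in T(q_y^\pm)$. Then choose $a_y\in C$ and $\lambda_y\ge0$ such that $w_y=\lambda_y(a_y-q_y^+)$ satisfies $\|y-w_y\|<\delta/(2K)$. Let $P$ be the convex hull of $x_0$ and all the points $q_y^\pm,a_y$.

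A finite convex function on a finite-dimensional space is differentiable on a dense set. Hence $F|_{\operatorname{aff}(P)}$ is differentiable at some $x\in U$ in the relative interior of $P$. Each $w_y$ is parallel to $\operatorname{aff}(P)$, so $F'(x;w_y)+F'(x;-w_y)=0$. It follows that
$$F'(x;y)+F'(x;-y)\le2K\|y-w_y\|<\delta\qquad(y\in Y). \tag{2.2}$$
If $x^*\in\partial f(x)$, then $\langle\cdot,x^*\rangle\le F'(x;\cdot)$ on $\operatorname{cone}(C-x)$, and hence on $T(x)$. Lemma 2.4 gives $\pm Y\subset T(x)$. Thus (2.2) proves the first assertion.

Under (R), choose the points $q_y^\pm$ so that $\pm y\in R(q_y^\pm)$. Then $\pm Y\subset R(x)$, so $x\pm sy\in\overline U$ for all $y\in Y$ and all small $s>0$. For $x^*\in\partial_\varepsilon f(x)$, the inequality $\langle v-x,x^*\rangle\le F(v)-F(x)+\varepsilon$ extends from $U$ to $\overline U$. Consequently,
$$d_Y(\partial_\varepsilon f(x))\le\max_{y\in Y}\frac{F(x+sy)+F(x-sy)-2F(x)+2\varepsilon}{s}. \tag{2.3}$$
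By (2.2), the right side is less than $\delta$ if we take first $s$ and then $\varepsilon$ sufficiently small. $\square$

**Lemma 2.6.** *Let $U$ and $K$ be as above, and let $x\in U$. Under (T), the set $\mathcal A_f$ meets $\partial f(x)\cap KB^*$. Under (R), so does $\mathcal S_f$.*

*Proof.* For $\alpha=(Y,\delta)$, use Proposition 2.5 to choose $x_\alpha\in U$ with $\|x_\alpha-x\|<\delta$ and $d_Y(\partial f(x_\alpha))\le\delta$. By (2.1) there is $x_\alpha^*\in\partial f(x_\alpha)\cap KB^*$. A cluster point of this net lies in $\partial f(x)\cap KB^*$, and it lies in $\mathcal A_f$ by Lemma 2.3(2).

Under (R), choose $x_\alpha$ by the second assertion of Proposition 2.5, and apply Lemma 2.3(2) to the corresponding sets $\partial_{\varepsilon_\alpha}f(x_\alpha)$. $\square$

The next lemma connects $\mathcal A_f$ with extreme points. Its proof uses a decomposition analogous to the finite-dimensional formula in [8, Theorem 25.6].

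**Lemma 2.7.** *Under (T), we have $\emptyset\ne\operatorname{ext}\partial f(x_0)\subset\mathcal A_f$ for every $x_0\in C$.*

*Proof.* Put $N=N(x_0)$ and $A=\mathcal A_f\cap\partial f(x_0)\cap KB^*$, and let $Q$ be the closed convex hull of $A$. Both $A$ and $Q$ are nonempty and compact. We claim that
$$\partial f(x_0)=Q+N. \tag{2.4}$$
The inclusion $\supset$ is clear. Take $p\in\partial f(x_0)$ and $v\in C$. For small $t>0$, Lemma 2.6 gives
$$x_t^*\in\mathcal A_f\cap\partial f\big(x_0+t(v-x_0)\big)\cap KB^*.$$
By monotonicity of $\partial f$, we have $\langle v-x_0,p\rangle\le\langle v-x_0,x_t^*\rangle$. Any cluster point of $x_t^*$ as $t\downarrow0$ belongs to $A$. Therefore
$$\langle y,p\rangle\le\max_{a\in Q}\langle y,a\rangle$$
for $y\in C-x_0$. By homogeneity and continuity, this holds for all $y\in T(x_0)$. If $p$ were outside the closed convex set $Q+N$, some $y\in X$ would satisfy $\langle y,p\rangle>\sup_{a\in Q+N}\langle y,a\rangle$. Finiteness of this supremum forces $y\in T(x_0)$, a contradiction. This proves (2.4).

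Suppose $p=a+n$, with $a\in Q$ and $n\in N$, is extreme in $\partial f(x_0)$. Since $p$ is the midpoint of $a$ and $a+2n$, we get $n=0$. Thus $p$ is an extreme point of $Q$. Milman's converse to the Krein–Milman theorem gives $p\in A$.

It remains to find an extreme point. Call a nonempty closed face $G$ of $Q$ *low* if $(G-N)\cap Q\subset G$. The face $Q$ is low, and by compactness the intersection of a chain of low faces is low. By Zorn's lemma there is a minimal low face $G$.

For $v\in C$, the maximizers of $\langle v-x_0,\cdot\rangle$ on $G$ again form a low face, because subtracting a member of $N$ cannot decrease this functional. The functional is therefore constant on $G$. Condition (T) implies that $\operatorname{span}(C-x_0)$ is dense. Hence $G$ is a singleton $\{a\}$, and also $N\cap(-N)=\{0\}$.

Now suppose $a=\frac12(a_1+n_1)+\frac12(a_2+n_2)$ with $a_i\in Q$ and $n_i\in N$. Then $\frac12(a_1+a_2)\in(a-N)\cap Q=\{a\}$. Since $\{a\}$ is a face, $a_1=a_2=a$. Thus $n_1+n_2=0$, so $n_1=n_2=0$. By (2.4), $a$ is extreme in $\partial f(x_0)$. $\square$

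These lemmas give the first two theorems and Corollary 1.4.

*Proof of Theorem 1.1.* Assume (T). By Lemma 2.7, $\mathcal M_f$ meets every $\partial f(x)$, so every closed set containing it is a max-representation. Conversely, Lemmas 2.7 and 2.3 give $\mathcal M_f\subset\mathcal A_f\subset\mathcal M$ for every max-representation $\mathcal M$.

If (T) fails, take $y$ outside all the cones $T(x)$. The sets
$$\mathcal H_0=\{x^*:\langle y,x^*\rangle\in\mathbb Z\},\qquad \mathcal H_1=\{x^*:\langle y,x^*\rangle\in\mathbb Z+\tfrac12\} \tag{2.5}$$
are closed and disjoint. For each $x\in C$ there is $n\in N(x)$ with $\langle y,n\rangle=1$, and by (2.1) there is $p\in\partial f(x)$. The segment $[p,p+n]$ lies in $\partial f(x)$ and meets both sets. Hence both are max-representations. $\square$

*Proof of Theorem 1.2.* Assume (R), so that (T) also holds. By Lemma 2.6, $\mathcal S_f$ is a max-representation. Theorem 1.1 and Lemma 2.3 then give $\mathcal M_f\subset\mathcal S_f\subset\mathcal M$ for every sup-representation $\mathcal M$. The converse follows from Theorem 1.1.

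If (R) fails, take $y$ outside all the cones $R(x)$. Let $x\in C$ and $\varepsilon>0$. Since $x+\varepsilon y\notin\overline C$, there is $n\in X^*$ with
$$0\le\sup_{v\in C}\langle v-x,n\rangle<\varepsilon\langle y,n\rangle.$$
Normalize $n$ so that $\langle y,n\rangle=1$. For $p\in\partial f(x)$, the segment $[p,p+n]$ lies in $\partial_\varepsilon f(x)$ and meets both sets in (2.5). Hence both are sup-representations. $\square$

*Proof of Corollary 1.4.* At a non-support point, $T(x)=X$, so (T) holds. Suppose instead that $C$ is a Baire space with dense affine hull. Fix $y\in X$ and put
$$O_k=\bigcup_{\lambda\ge0,\ v\in C}\{x\in C:\|y-\lambda(v-x)\|<1/k\}.$$
This set is relatively open. It is nonempty because $\operatorname{cone}(C-C)=\operatorname{span}(C-C)$ is dense. If $q\in O_k$, then Lemma 2.4 gives $(1-t)z+tq\in O_k$ for all $z\in C$ and $0<t\le1$. Thus $O_k$ is dense in $C$. There is therefore a point $x\in\bigcap_kO_k$, and $y\in T(x)$.

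In both cases Theorem 1.1 applies. If $f$ is $K$-Lipschitz, then $KB^*$ is a max-representation by (2.1), so it contains $\mathcal M_f$. $\square$

## 3. Proof of Theorem 1.3

In this section $X$ is a Banach space and $C$ is closed. The first lemma shows that thickness supplies the bounds on subgradients that came from Lipschitz continuity in Section 2.

**Lemma 3.1.** *Let $C$ be thick and let $f:C\to\mathbb R$ be lower semicontinuous and convex. Then $\mathcal S_f$ is a sup-representation of $f$, and it meets every nonempty $\partial f(x)$.*

*Proof.* By the Fenchel–Moreau theorem, all the sets $\partial_\varepsilon f(x)$ with $\varepsilon>0$ are nonempty. By Baire's theorem, $f$ is bounded above on a set $D=C\cap(u+\rho B)$, where $u\in C$ and $\rho>0$. A homothety centered at $u$, with small positive ratio, maps any given bounded subset of $C$ into $D$. Hence, for some $r>0$, the set $D$ contains a translate of every finite subset of $4rB$.

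If $E$ is a finite-dimensional subspace with unit ball $B_E$, some polytope lies between $2rB_E$ and $4rB_E$. Since $D$ is convex, it contains a translate of $2rB_E$.

Fix $x_0\in C$, $\varepsilon\ge0$ and $p\in\partial_\varepsilon f(x_0)$. Translating the domain does not change $\mathcal S_f$. Subtracting an affine function of slope $p$ translates $\mathcal S_f$ and all approximate subdifferentials by $-p$. We may therefore assume that $x_0=0$, $f(0)=0$ and $p=0$. Then $f\ge-\varepsilon$ on $C$, and $f\le L$ on $D$ for some $L\ge0$. By convexity,
$$sD\subset C\quad\text{and}\quad f\le sL\text{ on }sD\qquad(0<s\le1). \tag{3.1}$$

Fix $t\in(0,\frac12]$. Given $\alpha=(Y,\delta)$, let $E=\operatorname{span}Y$ and choose $z$ with $z+2rB_E\subset D$. The convex function $e\mapsto f(tz+e)$ on $2trB_E$ is differentiable at some $e\in trB_E$. Put $x=tz+e$, so that $x+trB_E\subset tD$. The estimate (2.3), with $f$ in place of $F$, gives $\eta\in(0,t]$ with $d_Y(\partial_\eta f(x))\le\delta$. Choose $x_\alpha^*\in\partial_\eta f(x)$.

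For $y\in B_E$ we have
$$tr\langle y,x_\alpha^*\rangle\le f(x+try)-f(x)+\eta\le tL+\varepsilon+t.$$
Thus
$$|\langle y,x_\alpha^*\rangle|\le\kappa\|y\|\quad(y\in E),\qquad\text{where }\kappa=\frac{L+1+\varepsilon/t}{r}. \tag{3.2}$$
Also $2x\in2tD$, so (3.1) gives $\langle x,x_\alpha^*\rangle\le f(2x)-f(x)+\eta\le2tL+\varepsilon+t$. For every $v\in C$ it follows that
$$\langle v,x_\alpha^*\rangle\le f(v)-f(x)+\eta+\langle x,x_\alpha^*\rangle\le f(v)+\gamma,\qquad\text{where }\gamma=2\varepsilon+2t(L+1). \tag{3.3}$$

Each $y\in X$ eventually belongs to $Y$. By (3.2), a universal subnet of $(x_\alpha^*)$ converges pointwise on $X$ to a linear functional of norm at most $\kappa$. By (3.3) and Lemma 2.3(2), its limit lies in
$$\mathcal S_f\cap\partial_\gamma f(0)\cap\kappa B^*. \tag{3.4}$$

Taking first $\varepsilon>0$ and then $t$ small makes $\gamma$ arbitrarily small. Hence $\mathcal S_f$ is a sup-representation. If $\partial f(x_0)\ne\emptyset$, we can take $\varepsilon=0$. Then $\kappa$ does not depend on $t$, and the nonempty compact sets (3.4) decrease as $t\downarrow0$. A point in their intersection belongs to $\mathcal S_f\cap\partial f(0)$. $\square$

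For the converse we need a dual consequence of the failure of thickness. Translates of small finite sets were used by Matoušková [4] to study Haar null convex sets; see also Ravasini [7]. The iteration below is the one from the proof of the open mapping theorem. Write $\sigma_D(x^*)=\sup_{x\in D}\langle x,x^*\rangle$.

**Lemma 3.2.** *Let $D\subset X$ be nonempty, bounded, closed, convex and not thick. For each $r>0$ there are $y_1,\dots,y_m\in rB$ and $x_1^*,\dots,x_m^*\in X^*$ such that*
$$\sum_ix_i^*=0\qquad\text{and}\qquad\sum_i\sigma_D(x_i^*)<\sum_i\langle y_i,x_i^*\rangle.$$

*Proof.* Consider the convex sets
$$Z_m=\{(d_1-z,\dots,d_m-z):d_i\in D,\ z\in X\}\subset X^m.$$
Suppose $(rB)^m\subset\overline{Z_m}$ for every $m$. Starting from any $y_1^0,\dots,y_m^0\in rB$, we can recursively write
$$y_i^k=d_i^k-z_k+\tfrac12y_i^{k+1},\qquad d_i^k\in D,\quad y_i^{k+1}\in rB.$$
The sequence $(z_k)$ is bounded. Multiplying by $2^{-k-1}$ and summing gives
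$$\tfrac12y_i^0+\sum_{k\ge0}2^{-k-1}z_k=\sum_{k\ge0}2^{-k-1}d_i^k\in D\qquad(i=1,\dots,m).$$
Thus $D$ is thick, a contradiction.

Some $(y_i)\in(rB)^m$ can therefore be strictly separated from $\overline{Z_m}$ by a functional $(x_i^*)$. Since $z$ is unrestricted, $\sum_ix_i^*=0$, and the separation inequality is the required one. $\square$

A sequence of subsets of $X^*$ is *locally finite* if each point has a neighborhood meeting only finitely many of its terms. The union of a locally finite sequence of compact sets is closed. We will also use the following observation:
$$(\Gamma_k)\text{ locally finite and }0\le\beta_k\to0\quad\Longrightarrow\quad(\Gamma_k+\beta_kB^*)\text{ locally finite}. \tag{3.5}$$
Indeed, let $W$ be a convex symmetric neighborhood of $0$ such that $x^*+2W$ misses $\Gamma_k$ for large $k$. Since $\beta_kB^*\subset W$ for large $k$, the set $x^*+W$ eventually misses $\Gamma_k+\beta_kB^*$.

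**Lemma 3.3.** *Suppose $0\in C$ and $C$ is not thick. There are nonempty finite sets $V_n\subset X^*$ and points $p_n\in\operatorname{conv}V_n$, for $n\ge1$, such that:*

1. *$\|p_n\|\le4^{-n}$, and $\langle x,s\rangle\le4^{-n}(1+\|x\|)$ for all $x\in C$ and $s\in V_n$.*
2. *For every sequence $n_1<n_2<\cdots$, the sets $\Gamma_k=V_{n_1}+\dots+V_{n_k}$ form a locally finite sequence.*

*Proof.* Let $D=C\cap B$. Since $x/(1+\|x\|)\in D$ for $x\in C$, the second inequality in (1) follows from $\sigma_D(s)\le4^{-n}$.

*Case 1: $\operatorname{span}C\ne X$.* Let $H=\overline{D-D}$. If $H$ were absorbing, Baire's theorem would give $rB\subset H$ for some $r>0$. The iteration used in Lemma 3.2, now in the form $y^k=d^k-e^k+\frac12y^{k+1}$ with $d^k,e^k\in D$, would give $\frac r2B\subset D-D$. This is impossible.

Hence some $y$ lies outside every positive multiple of $H$. Separating $y$ from $12^nH$ yields $s_n$ with $\langle y,s_n\rangle=3^n$ and $|\langle\cdot,s_n\rangle|\le4^{-n}$ on $H\supset D$. Take $V_n=\{s_n,-s_n\}$ and $p_n=0$. Every $a\in\Gamma_k$ satisfies
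$$|\langle y,a\rangle|\ge3^{n_k}-\sum_{n<n_k}3^n\ge\tfrac12\,3^{n_k},$$
which proves (2).

*Case 2: $\operatorname{span}C=X$.* Fix $n$, put $\theta=12^{-n}/2$, and apply Lemma 3.2 to $D$ with $r=\theta^2$. Discard the zero functionals and rescale the others so that $x_i^*=\lambda_iu_i$, where $\|u_i\|=1$, $\lambda_i>0$ and $\sum_i\lambda_i=1$. Then
$$\sum_i\lambda_iu_i=0,\qquad\sum_i\lambda_i\sigma_D(u_i)<\theta^2.$$
Let $I=\{i:\sigma_D(u_i)\le\theta\}$. Since $\sigma_D\ge0$, we have $\sum_{i\notin I}\lambda_i\le\theta$. Thus $\operatorname{conv}\{u_i:i\in I\}$ contains a point of norm at most $\theta/(1-\theta)\le12^{-n}$. The set $V_n=\{3^nu_i:i\in I\}$ therefore satisfies (1) for a suitable $p_n$.

Suppose (2) fails at $x^*$, and fix $j$. By (1), every $\Gamma_k$ with $k\ge j$ lies in the closed set
$$\bigcup_{s\in V_{n_j}}\{a\in X^*:\langle x,a\rangle\le\langle x,s\rangle+1+\|x\|\text{ for all }x\in C\}.$$
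This set must then contain $x^*$. Hence there is $s_j\in V_{n_j}$ with
$$\langle x,x^*\rangle-1-\|x\|\le\langle x,s_j\rangle\le1+\|x\|\qquad(x\in C).$$
The sequence $(s_j)$ is pointwise bounded on $\operatorname{span}C=X$. Since $\|s_j\|=3^{n_j}$, this contradicts the uniform boundedness principle. $\square$

*Proof of Theorem 1.3.* Suppose $C$ is thick. By Lemmas 3.1 and 2.3, $\mathcal S_f$ is the least sup-representation of every lower semicontinuous convex $f$. A function with a max-representation is lower semicontinuous and convex, and all its subdifferentials are nonempty. For such a function, Lemma 3.1 shows that $\mathcal S_f$ is also a max-representation, and hence the least one. Thus (1) implies (2) and (3).

Now suppose $C$ is not thick. If $\operatorname{aff}(C)$ is not dense, then (T) fails, and by Theorem 1.1 the zero function violates both (2) and (3). We may therefore assume that $\operatorname{aff}(C)$ is dense.

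Since $C\ne X$, the Bishop–Phelps theorem [5] provides a support point of $C$. After a translation, $0\in C$ and there is $\tau\in X^*$ with $\|\tau\|=1$ and $\tau\ge0$ on $C$. The functional $\tau$ does not vanish identically on $C$. By convexity, $C_+=\{x\in C:\langle x,\tau\rangle>0\}$ is dense in $C$.

*Step 1: choice of a subsequence.* Take $V_n,p_n$ from Lemma 3.3 and put $g_n(x)=\max_{s\in V_n}\langle x,s\rangle$. Since $g_n\ge\langle\cdot,p_n\rangle$, we have
$$|g_n(x)|\le4^{-n}(1+\|x\|)\qquad(x\in C).$$
Set $n_1=1$. Given $n_1<\dots<n_k$, define $\Gamma_k$ as in Lemma 3.3, and let
$$G_k(x)=\sum_{j\le k}g_{n_j}(x)=\max_{a\in\Gamma_k}\langle x,a\rangle.$$
Let $\Gamma_k'$ consist of those $a\in\Gamma_k$ that attain this maximum at some point of $C_+$. For each $a\in\Gamma_k'$, fix such a point $x_{k,a}$. By density and continuity, $G_k(x)=\max_{a\in\Gamma_k'}\langle x,a\rangle$ for all $x\in C$.

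Choose $\eta_k\in(0,2^{-k}]$ so that
$$2\eta_k(1+\|x_{k,a}\|)<2^{-k}\langle x_{k,a},\tau\rangle\qquad(a\in\Gamma_k'). \tag{3.6}$$
Put $c_k=\eta_k/k$, and choose $n_{k+1}>n_k$ with $2\cdot4^{-n_{k+1}}\le c_k$. This completes the recursion.

The function $g=\sum_jg_{n_j}$ is continuous and convex on $C$, and
$$|g(x)-G_k(x)|\le c_k(1+\|x\|)\qquad(x\in C). \tag{3.7}$$

*Step 2: failure of (3).* Put $q_k=\sum_{j>k}p_{n_j}$ and
$$\mathcal L_m=\bigcup_{k\ge m}(\Gamma_k+q_k).$$
Since $\|q_k\|\to0$, Lemma 3.3 and (3.5) show that each $\mathcal L_m$ is closed and that $\bigcap_m\mathcal L_m=\emptyset$.

Every member of $\mathcal L_m$ is a linear minorant of $g$ on $C$, and $g(0)=0$. Thus $g^*=0$ on $\mathcal L_m$. Moreover, for $x\in C$,
$$\max_{a\in\Gamma_k+q_k}\langle x,a\rangle=G_k(x)+\langle x,q_k\rangle\longrightarrow g(x).$$
Each $\mathcal L_m$ is therefore a sup-representation of $g$, and $g$ has no least one.

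*Step 3: failure of (2).* Define the compact sets $\mathcal K_k=\Gamma_k'+2^{-k}\tau+\eta_kB^*$. Their union $\mathcal K$ is closed by (3.5). For $x\in C$, let
$$h_k(x)=\max_{x^*\in\mathcal K_k}\langle x,x^*\rangle=G_k(x)+2^{-k}\langle x,\tau\rangle+\eta_k\|x\|,$$
$$f(x)=\sup_k\,[h_k(x)-c_k].$$
The functions $h_k-c_k$ converge to $g$ uniformly on bounded subsets of $C$. Hence the functions $\max_{k\le m}(h_k-c_k)$ converge to $f$ uniformly on those subsets. It follows that $f$ is finite, continuous and convex, with $f\ge g$ and $f(0)=0$.

Let $x\in C\setminus\{0\}$. By (3.7),
$$h_k(x)-c_k-g(x)\ge\eta_k\Big(\|x\|-\frac{2+\|x\|}{k}\Big)>0$$
for large $k$, so $f(x)>g(x)$. By continuity and uniform convergence, $f$ is the maximum of finitely many of the functions $h_k-c_k$ on a neighborhood of $x$ in $C$. In particular, $f$ is Lipschitz near $x$. Also, $f(x)=\langle x,x^*\rangle-c_k$ for some $k$ and some $x^*\in\mathcal K_k$. Since $\langle\cdot,x^*\rangle-c_k\le f$ on $C$, this $x^*$ belongs to $\partial f(x)$. Thus $\mathcal K$ meets $\partial f(x)$ for every $x\ne0$.

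We next show that $\mathcal K$ misses $\partial f(0)$. If $x^*\in\partial f(0)$ and $x\in C$, then
$$\langle x,x^*\rangle\le\limsup_{\lambda\downarrow0}\frac{f(\lambda x)}{\lambda}=\limsup_{\lambda\downarrow0}\ \sup_k\Big[h_k(x)-\frac{c_k}{\lambda}\Big]\le\limsup_kh_k(x)=g(x).$$
The second inequality holds because each $c_k$ is positive. On the other hand, let $x^*\in\mathcal K_k$, say $x^*\in a+2^{-k}\tau+\eta_kB^*$ with $a\in\Gamma_k'$. At $x=x_{k,a}$, inequalities (3.6) and (3.7) give
$$\langle x,x^*\rangle\ge G_k(x)+2^{-k}\langle x,\tau\rangle-\eta_k\|x\|>G_k(x)+\eta_k(1+\|x\|)\ge g(x).$$
Hence $x^*\notin\partial f(0)$.

Finally, let $p=\sum_jp_{n_j}$. On $C$ we have $f\ge g\ge\langle\cdot,p\rangle\ge\langle\cdot,p-\tau\rangle$, so $p$ and $p-\tau$ are distinct members of $\partial f(0)$. Both $\mathcal K\cup\{p\}$ and $\mathcal K\cup\{p-\tau\}$ are max-representations of $f$. Their intersection $\mathcal K$ contains no max-representation, so $f$ has no least one. $\square$

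The last proof uses a theorem of Ravasini [7]: a closed convex subset of a separable Banach space is Haar null if and only if its weak\* closure in the bidual has empty norm interior. The passage from that criterion to thickness is routine, and we include it for completeness.

*Proof of Corollary 1.5.* Condition (T) always implies that $\operatorname{aff}(C)$ is dense. Since $C$ is closed, it is a Baire space, so the converse follows from the proof of Corollary 1.4. Also, $\bigcup_xR(x)=\operatorname{cone}(C-C)=\operatorname{span}(C-C)$. Part (1) now follows from Theorems 1.1 and 1.2.

For (2), let $D$ be a nonempty bounded closed convex set, and let $\widetilde D$ be its weak\* closure in $X^{**}$. We claim that $D$ is thick if and only if $\widetilde D$ has nonempty norm interior.

Suppose $D$ is thick, with constant $r$. For each finite $Y\subset rB$ containing $0$, choose $z_Y$ with $z_Y+Y\subset D$. A weak\* cluster point $z^{**}$ of $(z_Y)$ satisfies $z^{**}+rB\subset\widetilde D$. By Goldstine's theorem, $\widetilde D$ contains the ball of radius $r$ about $z^{**}$.

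Conversely, suppose $z^{**}+rB\subset\widetilde D$. Whenever $y_i\in rB$ and $\sum_ix_i^*=0$, we have
$$\sum_i\langle y_i,x_i^*\rangle=\sum_i(z^{**}+y_i)(x_i^*)\le\sum_i\sigma_D(x_i^*).$$
By Lemma 3.2, $D$ is thick. This proves the claim.

Now $C$ is thick if and only if some $C\cap nB$ is thick. The same is true of having nonempty interior and, in a separable space, of not being Haar null. Applying the claim to the nonempty sets $C\cap nB$ proves the reflexive case directly, and the separable case by Ravasini's theorem. $\square$

## 4. Examples

We write $e_i$ for the coordinate vectors. In the first example every point of the domain is a support point, so arguments based on singleton or compact subdifferentials are unavailable.

**Example 4.1.** Let $I$ be uncountable, let $X=X^*=\ell_2(I)$, and let $C$ be the positive cone. Each $x\in C$ vanishes at some coordinate $i$, and then $-e_i\in N(x)$. Every nonempty subdifferential of every function on $C$ is therefore unbounded. Nevertheless, $C$ is closed and $C-C=X$, so (T) and (R) hold.

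Take $f(x)=\|x\|$. The set $B\cap C$ is a max-representation, so it contains $\mathcal M_f$. For $x\ne0$, we have $\partial f(x)=x/\|x\|+N(x)$, and $x/\|x\|$ is an extreme point of this set. The unit vectors of $C$ are weakly dense in $B\cap C$. Hence $\mathcal M_f=B\cap C$.

For domains that are not Baire spaces, both alternatives in Theorem 1.1 occur, even when the affine hull is dense and $X$ is separable.

**Example 4.2.** Let $X=\ell_1$, and let $C=c_{00}$ be the subspace of finitely supported sequences. This is not a Baire space, but (R) holds because $\overline C=X$. For $f(x)=\|x\|_1$, the set $\partial f(x)$ consists of the sequences in $[-1,1]^{\mathbb N}$ that agree with $\operatorname{sign}x$ on the support of $x$. It is never a singleton, and $\mathcal M_f=\{-1,1\}^{\mathbb N}$.

Now let $C$ be the positive cone of $c_{00}$. Its affine hull is still dense. Each $x\in C$ has a zero coordinate $i$, and $T(x)\subset\{y:y_i\ge0\}$. Thus $(-2^{-i})_i$ belongs to no tangent cone. By Theorem 1.1, no locally Lipschitz convex function on this cone has a least max-representation.

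The last example separates (T), (R), thickness and nonempty interior among closed sets.

**Example 4.3.** The set $\{x\in\ell_1:|x_i|\le i^{-3}\text{ for all }i\}$, used in [2, Section 3], has a dense and proper affine hull. It satisfies (T) but not (R). The failure of minimality for suprema, found in [2, Example 3.2] for the zero function, therefore occurs for every locally Lipschitz convex function on this set.

The positive cone of $\ell_2$ satisfies (R). It has empty interior in a reflexive space, so it is not thick. Every locally Lipschitz convex function on it has least representations of both kinds. Yet some continuous, everywhere subdifferentiable convex function on it, locally Lipschitz away from one point, has no least max-representation.

The positive cone $C$ of $c_0$ also has empty interior, but it is thick. Indeed, for a nonempty finite $Y\subset B$, the sequence $z_i=\max_{y\in Y}|y_i|$ belongs to $c_0$, and $z+Y\subset C\cap2B$. Every real-valued lower semicontinuous convex function on this cone therefore has a least sup-representation. If the function is everywhere subdifferentiable, the same set is its least max-representation.

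## References

[1] Borwein, J., S. Fitzpatrick, and P. Kenderov (1991): "Minimal Convex Uscos and Monotone Operators on Small Sets," *Canadian Journal of Mathematics*, 43, 461–476.

[2] Ergin, H., and T. Sarver (2010): "The Unique Minimal Dual Representation of a Convex Function," *Journal of Mathematical Analysis and Applications*, 370. Numbering follows the version of March 9, 2010.

[3] Holá, Ľ., and D. Holý (2014): "New Characterizations of Minimal Cusco Maps," *Rocky Mountain Journal of Mathematics*, 44. Numbering follows arXiv:1207.1587.

[4] Matoušková, E. (2001): "Translating Finite Sets into Convex Sets," *Bulletin of the London Mathematical Society*, 33.

[5] Phelps, R. R. (1993): *Convex Functions, Monotone Operators and Differentiability*, 2nd ed. Berlin: Springer-Verlag.

[6] Rainwater, J. (1988): "Yet More on the Differentiability of Convex Functions," *Proceedings of the American Mathematical Society*, 103, 773–778.

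[7] Ravasini, D. (2023): "A Topological Characterisation of Haar Null Convex Sets," *Proceedings of the American Mathematical Society*, 151.

[8] Rockafellar, R. T. (1970): *Convex Analysis*. Princeton: Princeton University Press.

[9] Verona, M. E. (1988): "More on the Differentiability of Convex Functions," *Proceedings of the American Mathematical Society*, 103, 137–140.
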